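# MINIMAX RATES FOR CONVEX CONDITIONAL QUANTILES OF BIVARIATE DISCRETE DATA

Claude

*Autonomous unpublished manuscript*

*Abstract:* When both the response and the covariate are discrete, a conditional quantile function is a staircase through a two-way table. We ask how well any method can estimate it. We assume a balanced, equally spaced design, an interpolated quantile curve that is convex with slope bounded away from zero and infinity, and a conditional distribution function that grows linearly near the quantile. We then find the minimax excess check loss, up to constant factors, for every sample size $n$ and every shape of table. With $N$ covariate values and of order $N$ response values, the rate is $N^{-5/6}n^{-1/2}$ up to $N=n^{3/13}$, and $N^{-14/9}n^{-1/3}+N^{-1}(\log N/n)^{1/2}+n^{-4/5}$ beyond. The continuous rate $n^{-4/5}$ is therefore attainable exactly when $N$ is at least of order $n^{3/10}(\log n)^{1/2}$. The new terms come from the vertices and edges of convex lattice polygons. A locally adaptive estimator attains the rate. Kernel smoothing with one deterministic bandwidth can miss it by a power of $n$.

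*Key words and phrases:* Check loss, convexity, jittering, lattice polygon, minimax rate, nonparametric.

## 1. Introduction

Many responses are recorded as integers, and many covariates on a finite ordered scale. Machado and Santos Silva (2005) handled integer responses in quantile regression by jittering, and Li and Racine (2008) smoothed conditional distribution functions over mixed covariates. De Gooijer and Yuan (2011) took up the case in which both variables are discrete. They smooth a binned cumulative distribution function (CDF) across covariate values, interpolate it linearly, and round its quantile to an integer. Their setting raises a question that, to our knowledge, has not been studied. How accurately can these integer quantiles be estimated by any method, and how does the answer depend on the size of the table?

Some link between covariate values is needed, and their hospital data suggest one. The median lengths of stay at the seven levels of severity are 5, 6, 7, 7, 8, 10 and 19 days. This sequence is not convex, but it is obtained by rounding up the increasing convex sequence 5, 5.6, 6.2, 6.8, 7.6, 9.5, 18.5. We therefore impose convexity on the interpolated quantile curve.

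For continuous data, convex regression is well understood. The global rate in squared error is $n^{-4/5}$ (Guntuboyina and Sen (2015), Chatterjee (2016)), and Cai and Low (2015) gave an estimator that adapts, at a point, to each individual convex function. These results do not settle the discrete problem. There the check risk is piecewise linear, and loss is incurred only at lattice points that fall between the true and the estimated curve. If the quantile ranges over about $J$ integers, rounding an estimator with the global rate guarantees only $n^{-4/5}+n^{-2/5}/J$. A margin condition, as in Audibert and Tsybakov (2007), would give more, but it excludes curves that pass close to many lattice points.

We determine the exact order without such a condition. Besides the continuous rate, it has two terms. One is due to curves with corners at lattice points. The other, which contains the square root of a logarithm, is due to curves that run along lattice lines in many directions. The upper and lower bounds agree up to constants, including that logarithm.

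Several ingredients are borrowed. That convexity permits pointwise adaptation without a logarithmic penalty is due to Cai and Low (2015); see also Cai, Low, and Xia (2013). Sign statistics were used for convex median curves by Dümbgen (2007). Passing from pointwise tail bounds to excess risk follows Audibert and Tsybakov (2007). Counting and building convex lattice polygons through their edge directions goes back to Jarník (1926). Separating collinear from non-collinear lattice points near a curve is standard in number theory (Branton and Sargos (1994), Huxley (1996)). Those counts assume control of the curvature and use a strip of constant width. Here the convex curve may have corners and flat pieces, and the width of the strip is the local estimation error.

Section 2 introduces the model and the loss, and Section 3 the estimator. Section 4 states the main results. Section 5 examines the use of a single bandwidth and the position of the grid, and Section 6 concludes. All proofs are in the Appendix.

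## 2. Quantiles on a Lattice

Fix $\alpha\in(0,1)$. At each design point $x_u=u/m$ $(u=1,\ldots,m)$ we observe $r\ge1$ integer responses with CDF $F(\cdot|x_u)$. All $n=mr$ responses are independent. The target is $\theta_\alpha(x_u)=\min\{k:F(k|x_u)\ge\alpha\}$.

Let $\tilde F(\cdot|x_u)$ be the linear interpolant of $F(\cdot|x_u)$ between the integers. It is the CDF of the jittered response $Y-U$, with $U$ independent and uniform on $[0,1]$. We write its $\alpha$-quantile as $Jq(x_u)$, where the integer $J\ge1$ measures how finely the response is recorded and $1\le q\le B$ for a constant $B$. Then $\theta_\alpha(x_u)=\lceil Jq(x_u)\rceil$. We call the points $(x_u,k/J)$, $k\in\mathbb Z$, *lattice points*, and put $\Lambda=mJ$.

Let $\rho_\alpha(t)=t(\alpha-I(t<0))$, and let $Y_u^0$ be a new response at $x_u$. The risk of an integer-valued estimator $\hat\theta$ under the law $P$ is its excess check loss in units of $J$,
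$$R(\hat\theta,P)=\frac1\Lambda\sum_{u=1}^mE\big[\rho_\alpha(Y^0_u-\hat\theta(x_u))-\rho_\alpha(Y^0_u-\theta_\alpha(x_u))\big].\tag{2.1}$$

Call $(x_u,k/J)$ *misplaced* if exactly one of $k\ge\hat\theta(x_u)$ and $k\ge\theta_\alpha(x_u)$ holds. For integers $y$ and $k$ we have $\rho_\alpha(y-k-1)-\rho_\alpha(y-k)=I(y\le k)-\alpha$. Hence
$$R(\hat\theta,P)=\frac1\Lambda\sum_{u,k}|F(k|x_u)-\alpha|\,\Pr\{(x_u,k/J)\text{ is misplaced}\}.\tag{2.2}$$
Randomized estimators are allowed. Real-valued estimators offer nothing more, because unbiased random rounding leaves (2.1) unchanged.

## 3. A Locally Adaptive Conditional Quantile Estimator

Let $F_n(\cdot|x_u)$ be the empirical CDF of the responses at $x_u$, and $\tilde F_n(\cdot|x_u)$ its linear interpolant. For a line $\ell$ and a block $D$ of consecutive design points, put
$$S(\ell,D)=\frac1{|D|}\sum_{x_u\in D}\tilde F_n(J\ell(x_u)|x_u)-\alpha.\tag{3.1}$$
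We use the widths $w=2^jw_0$ $(j\ge0)$, where $w_0=\lceil mn^{-1/3}\rceil/m$, and write $\sigma_w=(nw)^{-1/2}$. The width $w_0$ is *available* at every design point $x$. A larger width is available at $x$ if $[x-3w,x+3w]\subset[x_1,x_m]$.

The estimate at $x$ is computed in three steps.

1. For $w=w_0$, take one block $D$ of $mw_0$ design points containing $x$. Let $\ell_w$ be a horizontal line with $S(\ell_w,D)=0$, and set $T_w=0$.
2. For each available $w>w_0$, let $D_1,D_2,D_3$ consist of the design points in $[x-w,x)$, $(x,x+w]$ and $(x+2w,x+3w]$. Choose a line $\ell_w$ for which $T_w=\max_j|S(\ell_w,D_j)|$ is within $\sigma_w$ of its infimum over all lines.
3. Let $\hat w$ minimize $T_w+\sigma_w$. Let $\hat q(x)$ be $\ell_{\hat w}(x)$ truncated to $[1,B]$, and set
$$\hat\theta_\alpha(x)=\lceil J\hat q(x)\rceil.\tag{3.2}$$

No threshold or smoothness constant has to be supplied.

## 4. Minimax Results

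Let $\mathcal P$ be the set of laws for which some function $q$ satisfies the following assumptions.

**A.1** The function $q$ is convex on $\mathbb R$, its right derivative $q'$ lies in $[a,b]$, and $1\le q\le B$ on $[0,1]$.

**A.2** For all $u$ and all real $y$,
$$c_1\min\{|y-q(x_u)|,1\}\le|\tilde F(Jy|x_u)-\alpha|\le c_2|y-q(x_u)|.$$

Here $0<a<b$ are fixed. Condition A.2 holds if all conditional probabilities are at most $c_2/J$, and those of the integers within $J+1$ of $Jq(x_u)$ are at least $c_1/J$. So that the class is not too thin, we take an integer $B\ge2b+5$, $c_2\ge1$, and $0<c_1\le\min(\alpha,1-\alpha)/(2B+2)$.

The generic constants $c,C>0$, and those implied by $\lesssim$, $\gtrsim$ and $\asymp$, depend only on $\alpha,a,b,B,c_1,c_2$. In particular, they do not depend on $m$, $J$ or $r$.

### 4.1. Upper bounds

Call a width $w$ *good* at $x$ if $w=w_0$, or if $w$ is available and $q'(x+3w)-q'(x-3w)\le\sigma_w/w$.

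**Theorem 1.** *Under* A.1 *and* A.2*, if $w$ is good at the design point $x$, then*
$$\Pr\{|\hat q(x)-q(x)|\ge t\sigma_w\}\le Ce^{-ct}\qquad(t\ge0).$$

To state the global rate, let
$$\mu=\min(m,J),\qquad V=\min(\mu,\Lambda^{1/3}),\qquad L=\log(\mu/V),$$
$$\varepsilon_K=\min\{(nK)^{-1/3},(m/n)^{1/2}\},\qquad\Delta=\min\{n^{-2/5},(m/n)^{1/2}\},$$
and
$$\Psi=\Delta^2+\frac{V\varepsilon_V(1+m\varepsilon_V)}{\Lambda}+\Big(\frac L{n\Lambda}\Big)^{1/2}.\tag{4.1}$$

**Theorem 2.** *For all $m,J,r\ge1$, the estimator* (3.2) *satisfies $\sup_{P\in\mathcal P}R(\hat\theta_\alpha,P)\lesssim\Psi$.*

### 4.2. Lower bound and rates

**Theorem 3.** *For all $m,J,r\ge1$, every estimator $\hat\theta$ satisfies $\sup_{P\in\mathcal P}R(\hat\theta,P)\gtrsim\Psi$. Hence the minimax risk $R^*$ over $\mathcal P$ is of order $\Psi$.*

The first term of (4.1) is the rate for a continuous response. In the second, $V$ is the order of the largest number of vertices of a convex lattice polygon in the table, and $\varepsilon_V$ is the accuracy with which the height of such a vertex can be estimated. In the third, $L$ is the order of the number of dyadic size classes among the edge directions of such a polygon.

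**Corollary 1.** *If $m=J=N\ge2$, then*
$$R^*\asymp\begin{cases}N^{-5/6}n^{-1/2},&N\le n^{3/13},\\[2pt] N^{-14/9}n^{-1/3}+N^{-1}(\log N/n)^{1/2}+n^{-4/5},&N>n^{3/13}.\end{cases}$$
*In particular, $R^*\asymp n^{-4/5}(\log n)^{1/2}$ when $N\asymp n^{3/10}$, and $R^*=O(n^{-4/5})$ if and only if $n^{3/10}(\log n)^{1/2}=O(N)$.*

These exponents disappear when either variable is recorded finely enough.

**Corollary 2.** (i) *If $J\ge\max(m^2,n)$, then $R^*\asymp\min(n^{-4/5},m/n)$.*

(ii) *If $m=n$ and $J\le n^{1/2}$, then $R^*\asymp n^{-4/5}+(nJ)^{-2/3}$.*

## 5. Practical Issues

### 5.1. A single bandwidth

Consider the smoother of De Gooijer and Yuan (2011) with unit bins, the discrete quadratic kernel, and an integer bandwidth $H$. For $H\le u\le m-H+1$, its quantile is
$$\hat\theta^H(x_u)=\min\Big\{k:\sum_{j}W_{uj}F_n(k|x_j)\ge\alpha\Big\},\qquad W_{uj}\propto\Big(1-\frac{(u-j)^2}{H^2}\Big)^+,$$
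with weights summing to one. Any boundary correction may be used at the remaining points.

**Theorem 4.** *Let $m=J=N$ and $a\le1<b$. For every deterministic integer $1\le H\le N/8$, we have $\sup_{P\in\mathcal P}R(\hat\theta^H,P)\gtrsim\Delta/N$.*

For example, when $N\asymp n^{1/4}$, no such bandwidth gives a rate better than $n^{-13/20}$, whereas (3.2) attains $n^{-13/18}$.

### 5.2. The position of the grid

The last two terms of (4.1) require the curve to be aligned with the lattice. They vanish on average over its vertical position.

**Theorem 5.** *For $0\le t<1/J$, let $P_t$ satisfy* A.1 *and* A.2 *with the curve $q+t$, and let $P_t$ be measurable in $t$. Then $J\int_0^{1/J}R(\hat\theta_\alpha,P_t)\,dt\lesssim\Delta^2$.*

## 6. Conclusions

Under A.1 and A.2, the cost of recording both variables on discrete scales is governed by convex lattice polygons. One estimator, obtained by interpolating, choosing a window locally and rounding, is rate optimal for all table sizes. We have not optimized constants or studied the estimator numerically. Unequally spaced designs, bins wider than one unit, and several covariates are not covered.

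## Appendix: Proofs

Every width satisfies $mw\ge1$, $\sigma_w\le w$ and $\sigma_w\le(m/n)^{1/2}$. Also
$$w_0-1/m\le\sqrt2\,\sigma_{w_0}.\tag{P.1}$$
Indeed, either the left side is zero, or it is less than $n^{-1/3}$ and $w_0<2n^{-1/3}$.

**Proof of Theorem 1.** Let $\bar S$ be (3.1) with $\tilde F$ in place of $\tilde F_n$. For an available width $w$, define $\zeta_w$ by
$$\zeta_w\sigma_w=\max_D\sup_\ell|S(\ell,D)-\bar S(\ell,D)|,$$
where $D$ runs over the blocks used at that width. Each block holds $nw$ observations.

For $k$ independent random points in the plane, the centered empirical measure has expected supremum $O(k^{-1/2})$ over half-planes (van der Vaart and Wellner (1996, Lemma 2.3.6, Corollary 2.2.8, Theorem 2.6.4)). Applying this to the jittered data and using Jensen's inequality gives $E\zeta_w\le C$. One observation changes the supremum for its block by at most $1/(nw)$. The bounded differences inequality (McDiarmid (1989)) then gives $\Pr(\zeta_w>t)\le Ce^{-ct^2}$.

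Let $\hat q_w$ be $\ell_w(x)$ truncated to $[1,B]$. We claim that, for every available $w$,
$$|\hat q_w-q(x)|\lesssim T_w+(1+\zeta_w)\sigma_w.\tag{P.2}$$
Put $\eta=(T_w+\zeta_w\sigma_w)/c_1$. The claim is trivial if $\eta\ge1$, so let $\eta<1$ and $g=\ell_w-q$. Each block has $|\bar S(\ell_w,D)|\le c_1\eta$. If $g$ has a constant sign on $D$, then A.2 gives a point of $D$ with $|g|\le\eta$. Otherwise $g$ has a zero in the convex hull of $D$. Thus the hull of each block contains a point with $|g|\le\eta$.

For $w=w_0$, (P.2) now follows from (P.1), since $g$ is $b$-Lipschitz. For $w>w_0$, we have points $z_1<x<z_2<z_3$ with $|g(z_j)|\le\eta$ and $z_2-x\le w\le z_3-z_2$. Since $g$ is concave,
$$-\eta\le g(x)\le g(z_2)+\frac{z_2-x}{z_3-z_2}\{g(z_2)-g(z_3)\}\le3\eta.$$
This proves (P.2).

Now let $w$ be good and $t\ge1$. If $w>w_0$, the tangent to $q$ at $x$ is within $3\sigma_w$ of $q$ on the three blocks, so $T_w\le(3c_2+1+\zeta_w)\sigma_w$. This inequality is trivial for $w=w_0$. Hence, on the event $\{\zeta_w\le t\}$,
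$$T_{\hat w}+\sigma_{\hat w}\le C_1t\sigma_w,\qquad C_1=3c_2+3.$$
List the available widths $w'$ with $\sigma_{w'}\le C_1t\sigma_w$ as $w_{(0)}<w_{(1)}<\cdots$. Then $\sigma_{w_{(j)}}\le2^{-j/2}C_1t\sigma_w$. If, in addition, $\zeta_{w_{(j)}}\le2^{j/2}t$ for all $j$, then (P.2) gives $|\hat q(x)-q(x)|\lesssim t^2\sigma_w$. The exceptional events have total probability at most $Ce^{-ct^2}$, which proves the theorem. ∎

A *direction* is a vector $v=(i/m,j/J)$ with coprime integers $i\ge0$ and $j$. Its *step* is $s_v=i/m$. Call it *regular* if its slope lies in $[a/2,2b]$. Put $c_0=\min\{1,1/(2b)\}$.

**Lemma 1.** (i) *Regular directions have step at least $c_0/\mu$, and at most $2b\Lambda s^2$ of them have step at most $s$.*

(ii) *A set of regular directions whose steps sum to at most one has $O(V)$ elements.*

(iii) *Distinct directions with steps in $(0,s]$ have slopes at least $1/(\Lambda s^2)$ apart.*

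(iv) *There are constants $A\ge1$ and $c_3\ge A^{-2}$ such that, for $s\ge A/\mu$, at least $c_3\Lambda s^2$ directions have step in $(s/2,s]$ and slope in $[a,b]$.*

**Proof.** (i) A regular direction with step at most $s$ has $1\le i\le ms$ and $1\le j\le2bJs$.

(ii) If there are $Q$ directions, then $Qc_0/\mu\le1$. At least half of them have step at most $2/Q$, so (i) gives $Q^3\le16b\Lambda$.

(iii) Distinct fractions $j/i$ and $j'/i'$ differ by at least $1/(ii')$.

(iv) Fix $\delta\in(1/2,1)$ with $\delta b>a$. Pairs with $\delta ms\le i\le ms$ and $aJs\le j\le\delta bJs$ have the required step and slope. For large $\mu s$, there are $N_1\asymp ms$ values of $i$ and $N_2\asymp Js$ values of $j$. A common prime factor $p$ is at most $C\mu s$. The number of pairs that are not coprime is therefore at most
$$\sum_{p\le C\mu s}\Big(\frac{N_1}p+1\Big)\Big(\frac{N_2}p+1\Big)\le N_1N_2\Big\{\frac12+O\Big(\frac{\log(\mu s)}{\mu s}\Big)\Big\},$$
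since $\sum_pp^{-2}<1/2$. Take $A$ large. ∎

Let $w(x)$ be the largest good width at the design point $x$. Let $\mathcal I_w$ be the family of intervals $(jw,(j+1)w]$, $j\ge0$ an integer, that contain a design point with $w(x)=w$. Put $K_w=|\mathcal I_w|$. Sums over $w$ below extend over the widths with $K_w>0$, all of which are at most one.

**Lemma 2.** *Under* A.1*, the following hold.*

(i) *$K_w\lesssim\min(1/w,w/\sigma_w)$ and $\sum_wwK_w\le4$.*

(ii) *Let $\kappa=\min(a/4,1/15)$ and $y_0\in\mathbb R$. The number of lattice points $(x,y)$ with $x\in\bigcup\mathcal I_w$ and $|y-q(x)-y_0|\le\kappa\sigma_w$ is at most a constant times*
$$K_w\Lambda w\sigma_w+\min(K_w,V)(1+m\sigma_w)+M_w,\tag{P.3}$$
*where $M_w=I(w\ge c_0/\mu)\min\{\Lambda w^2,\,w(\Lambda K_w)^{1/2},\,w\mu K_w\}$.*

**Proof.** Write $\sigma=\sigma_w$. In each $I\in\mathcal I_w$, choose $x_I$ with $w(x_I)=w$, and let $p_I=q'(x_I)$. At the design points of $I$, the curve $q$ is within $C\sigma$ of its tangent at $x_I$. This follows from goodness if $w>w_0$, and from (P.1) if $w=w_0$.

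The width $2w$ is not good at $x_I$. So, apart from $O(1)$ intervals near 0 or 1,
$$q'(x_I+6w)-q'(x_I-6w)>\frac{\sigma_{2w}}{2w}>\frac\sigma{3w}.$$
Make each exceptional interval a subfamily by itself. Number the others from left to right and split them by residue modulo 16. The gap between the intervals numbered $j-8$ and $j+8$ contains $[x_I-6w,x_I+6w]$, where $I$ is the interval numbered $j$. We obtain $O(1)$ subfamilies with the following property.

(S) Consecutive intervals are at least $w$ apart, and $q'$ increases by at least $\sigma/(3w)$ across each gap.

(i) Since $q'\le b$, property (S) gives $K_w\lesssim1+w/\sigma\lesssim w/\sigma$. Next, if $I\in\mathcal I_w$ and $w>w_0$, then $w/2$ is good at every design point $x\in I$. The reason is that $[x-3w/2,x+3w/2]\subset[x_I-3w,x_I+3w]$, while the threshold $\sigma_w/w$ increases when $w$ is halved. So $I$ contains no interval of $\mathcal I_{w'}$ with $w'<w/2$. As the intervals are dyadic, each point of $(0,2]$ lies in at most two of them. This gives $\sum_wwK_w\le4$, and hence $K_w\lesssim1/w$.

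(ii) It suffices to treat one subfamily. Let $\nu_I$ be the number of counted points over $I$.

*Occupied intervals.* Choose one counted point over each $I$ with $\nu_I\ge1$. Join the first to the second, the third to the fourth, and so on. By (S), each chord has horizontal length at least $w$. Its slope is thus within $2\kappa\sigma/w\le a/2$ of the slope of the corresponding chord of $q$. Those chords of $q$ have slopes increasing by at least $\sigma/(3w)>4\kappa\sigma/w$. Our chords therefore have distinct regular directions, and their steps sum to at most one. By Lemma 1(ii), the number of occupied intervals is $O(\min(K_w,V))$.

*Non-collinear points.* The points over $I$ lie in a parallelogram of width $w$, height $C\sigma$ and slope $p_I$. If they are not collinear, Pick's theorem shows that their convex hull has area at least $(\nu_I-2)/(2\Lambda)\ge\nu_I/(6\Lambda)$. Hence $\nu_I\lesssim\Lambda w\sigma$.

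*Collinear points.* Suppose that $\nu_I\ge2$ and that the points lie on a line with direction $v=(s,s')$. Comparing the two extreme points gives
$$(\nu_I-1)s\le w,\qquad(\nu_I-1)|s'-p_Is|\le C\sigma.\tag{P.4}$$
If $v$ is not regular, then $p_I\in[a,b]$ implies $|s'-p_Is|\gtrsim\max(s,|s'|)\ge1/\max(m,J)$. So
$$\nu_I-1\lesssim(m+J)\sigma\le m\sigma+\Lambda w\sigma.$$
The cases so far, together with one point from each occupied interval, are covered by the first two terms of (P.3).

For an integer $t\ge1$, let $G_t$ be the number of intervals whose points are collinear in a regular direction and have $\nu_I-1\ge t$. By (P.4), such a direction has $s\le w/t$, and its slope is within $C\sigma/(ts)$ of $p_I$. By (S), the $p_I$ are at least $\sigma/(3w)$ apart. So one direction serves $O(w/(ts))$ of these intervals. Summing over dyadic ranges of $s$ with Lemma 1(i),
$$G_t\lesssim\frac wt\sum_{v\text{ regular},\ s_v\le w/t}\frac1{s_v}\lesssim\frac{\Lambda w^2}{t^2}.$$
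Also $G_t\le K_w$, and $G_t=0$ for $t>w\mu/c_0$. The remaining points therefore number
$$\sum_tG_t\lesssim\sum_{1\le t\le w\mu/c_0}\min(K_w,\Lambda w^2/t^2)\lesssim M_w.\qquad∎$$

**Proof of Theorem 2.** For a lattice point $(x,y)$, write $d=|y-q(x)|$. If it is misplaced, then $|\hat q(x)-q(x)|\ge d$. By (2.2), A.2 and Theorem 1,
$$\Lambda R(\hat\theta_\alpha,P)\lesssim\sum_{(x,y)}d\exp(-cd/\sigma_{w(x)}).\tag{P.5}$$
Group the points by $w=w(x)$, and then into strips of height $2\kappa\sigma_w$ parallel to $q$. Lemma 2(ii) applies to each strip. So (P.5) is at most a constant times $\sum_w\sigma_w\times$ (P.3). We bound the three resulting sums.

By Lemma 2(i), and since $w\ge1/m$, the first sum is
$$\frac\Lambda n\sum_wK_w\lesssim\frac\Lambda n\sum_w\min\{1/w,(nw^3)^{1/2}\}\lesssim\frac\Lambda n\min(n^{1/5},m)=\Lambda\Delta^2.\tag{P.6}$$

For the second, note that $w/\sigma_w=1/(n\sigma_w^3)$. For $p=1,2$, the terms $\min\{1/(n\sigma_w^3),V\}\sigma_w^p$ decrease geometrically on both sides of $\sigma_w=(nV)^{-1/3}$. Since $\sigma_w\le(m/n)^{1/2}$, they sum to $O(V\varepsilon_V^p)$. The second sum is therefore $O(V\varepsilon_V(1+m\varepsilon_V))$.

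For the third, only $w\ge c_0/\mu$ contributes, and
$$\sigma_wM_w\lesssim n^{-1/2}\min\{\Lambda w^{3/2},\,(\Lambda wK_w)^{1/2},\,\mu w^{-1/2}\}.$$
If $L=0$, then $\mu=V$, and the last entry gives a total of $O((V^3/n)^{1/2})$.

If $L>0$, then $\Lambda=V^3$. Use the first entry for $w\le1/V$ and the last for $w\ge\mu^2/\Lambda=e^{2L}/V$. These ranges again contribute $O((V^3/n)^{1/2})$. There are $O(1+L)$ widths in between. By the middle entry, the Cauchy–Schwarz inequality and $\sum_wwK_w\le4$, they contribute $O(\{\Lambda(1+L)/n\}^{1/2})$.

In both cases the third sum is $O((V^3/n)^{1/2}+(\Lambda L/n)^{1/2})$. It remains to check that
$$(V^3/n)^{1/2}\le V\varepsilon_V+\Lambda\Delta^2.\tag{P.7}$$
If $V\le n^{1/5}$, then $(V/n)^{1/2}\le\varepsilon_V$, using $V\le m$. If $V>n^{1/5}$, then $\Lambda\Delta^2\ge V^3n^{-4/5}\ge(V^3/n)^{1/2}$. ∎

For the lower bounds, associate with each $q$ satisfying A.1 the law $P_q$ on $\{0,\ldots,(B+1)J+1\}$ defined by
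$$F(k|x_u)=\alpha+c_1\{k/J-q(x_u)\},\qquad0\le k\le(B+1)J.\tag{P.8}$$
These values lie in $[\alpha/2,(1+\alpha)/2]$. For $y\in[0,B+1]$, we have $\tilde F(Jy|x_u)-\alpha=c_1\{y-q(x_u)\}$. For other $y$, we have $|y-q(x_u)|\ge1$ and $c_1\le|\tilde F(Jy|x_u)-\alpha|\le1$. Thus $P_q\in\mathcal P$.

The next lemma is a form of Assouad's method.

**Lemma 3.** *Let $q_\omega$, indexed by the vectors $\omega=(\omega_j)$ of a finite binary cube, satisfy* A.1*. Let $X_j$ be disjoint finite sets of lattice points, and let $0<d_j\le1$. Suppose that each point of $X_j$ lies at least $d_j$ above $q_\omega$ when $\omega_j=0$, and at least $d_j$ below it when $\omega_j=1$. Suppose also that*
$$r\sum_u\{q_\omega(x_u)-q_{\omega'}(x_u)\}^2\lesssim1\tag{P.9}$$
*whenever $\omega$ and $\omega'$ differ in one coordinate. Then $R^*\gtrsim\Lambda^{-1}\sum_jd_j|X_j|$.*

**Proof.** In (P.8), only the two extreme atoms depend on $q$, and both are bounded away from zero. Bounding the Kullback–Leibler divergence of each observation by its $\chi^2$ divergence, (P.9) shows that neighbouring joint laws have divergence $\mathrm{KL}=O(1)$. Any test between two laws has error probabilities summing to at least $e^{-\mathrm{KL}}/2$ (Tsybakov (2009, Lemma 2.6)).

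The side on which an estimator places a point of $X_j$ is a test of $\omega_j$. Averaged over $\omega$, the point is therefore misplaced with probability at least $c$. By A.2, its weight in (2.2) is at least $c_1d_j/\Lambda$. Summing over the points completes the proof. ∎

**Proof of Theorem 3.** Each convex polygon $\pi$ below has slopes in $[a,b]$ and is extended linearly to $\mathbb R$. After an integer vertical shift, which preserves the lattice, it takes a value in $[b+2,b+4]$ on $[0,1]$. Any convex curve with slopes in $[a,b]$ and within distance one of $\pi$ then satisfies A.1.

*Cutting corners.* Let $K\ge1$. Suppose that $\pi$ has vertices over design points $\xi_j$ that are at least $c/K$ apart, with slope jumps $\phi_j\ge c/K$. For a small constant $c'$, put
$$h=c'\min(\varepsilon_K,K^{-2}),\qquad\lambda_j=2h/\phi_j,$$
$$q_\omega(x)=\pi(x)-\frac h2+\sum_j\omega_jh\Big(1-\frac{|x-\xi_j|}{\lambda_j}\Big)^+.\tag{P.10}$$
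The added tents have disjoint supports, and each replaces a corner by a chord. So $q_\omega$ satisfies A.1. Condition (P.9) holds because
$$r(1+2m\lambda_j)h^2\lesssim(n/m)h^2+nKh^3\lesssim1.$$

*The first term.* Take $K=\lceil\min(m,n^{1/5})\rceil$, $\xi_j=j\lfloor m/K\rfloor/m$ $(j=1,\ldots,K)$, and $\phi_j=(b-a)/K$. Then $h\gtrsim\Delta$. The interval $[\xi_j-\lambda_j/2,\xi_j]$ contains at least $\max(1,m\lambda_j/2)$ design points. This number is at least $cm/K$, since either $K=m$ or $h\gtrsim K^{-2}$.

Let $X_j$ consist of the lattice points over this interval with $\pi(x)-3h/8\le y\le\pi(x)-h/8$. We may take $d_j=h/8$. If $\pi$ is shifted vertically by a uniform amount in $[0,1)$, each of these design points contributes $Jh/4$ lattice points on average. For some shift, therefore, $\sum_jd_j|X_j|\gtrsim\Lambda h^2$. Lemma 3 gives $R^*\gtrsim\Delta^2$.

*The second term.* If $V>n^{1/5}$, then $\varepsilon_V\le\Delta=n^{-2/5}$. Since $\Lambda\ge V^3$ and $J\ge V$, the second term of (4.1) is then at most $2\Delta^2$. So let $V\le n^{1/5}$ and take $K=V$, which gives $h\asymp\varepsilon_V$. We need a polygon as above with at least $cV$ vertices, all at lattice points.

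If $V<6A$, use a single vertex, with slopes $a$ and $b$. Otherwise apply Lemma 1(iv) with $s=A/V$. It provides $G\ge c_3\Lambda s^2\ge V$ directions. Order them by slope and keep every $\lfloor G/V\rfloor$th. By Lemma 1(iii), the slopes kept are at least $c_3/(2V)$ apart. Lay the first $\lfloor V/(2A)\rfloor$ of these vectors end to end, starting at a lattice point over $x_1$. The chain has horizontal length at most $1/2$. It has at least $V/(6A)$ interior vertices, spaced at least $A/(2V)$ apart.

Use (P.10), and let $X_j$ consist of the lattice points at the height of the $j$th vertex with $|x-\xi_j|\le h/(4b)$. Since $q_\omega$ is $b$-Lipschitz, we may take $d_j=h/4$. The sets are disjoint because $\pi$ is strictly increasing, and $|X_j|\gtrsim1+mh$. Lemma 3 gives $R^*\gtrsim V\varepsilon_V(1+m\varepsilon_V)/\Lambda$.

*The third term.* We may assume $L>0$, so that $\Lambda=V^3$ and $\mu=Ve^L$. Let $L_0\ge1$ be a large constant. If $L\le L_0$, then (P.7) bounds the third term by a multiple of the first two. If $L>L_0$ and $V>n^{1/5}L^{1/3}$, it is at most $n^{-4/5}=\Delta^2$. So suppose that
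$$L>L_0,\qquad V^5\le nL^{5/3}.\tag{P.11}$$

Consider the scales $s_j=2^jA/\mu\le e^{-L/2}/V$, $j\ge0$. Their number is of order $L$. Take all directions $v$ with slope in $[a,b]$ and step in one of the ranges $(s_j/2,s_j]$. By Lemma 1, scale $j$ has of order $\Lambda s_j^2$ directions, and all the slopes are at least $\phi=e^L/V$ apart.

Let $\lambda_v$ be the largest multiple of $s_v$ not exceeding $\gamma/(L\Lambda s_v^2)$. Each scale contributes $O(\gamma/L)$ to $\sum_v\lambda_v$, so we can fix a constant $\gamma>0$ for which this sum is at most $1/2$. For large $L_0$,
$$\frac\gamma{L\Lambda s_v^3}\ge\frac{\gamma e^{3L/2}}L\ge4.$$
Hence $\lambda_v\ge4s_v$ and $\lambda_v\asymp1/(L\Lambda s_v^2)$.

Form $\pi$ by laying end to end, in order of slope, segments of direction $v$ and horizontal length $\lambda_v$, starting at a lattice point over $x_1$. Let $\ell_v$ be the line through edge $v$. Put $\lambda_*=\min_v\lambda_v\gtrsim e^L/(LV)$ and $h_*=(n\lambda_*)^{-1/2}\le1$. By (P.11), $n\phi^2\lambda_*^3\gtrsim e^{5L}L^{-14/3}$. Thus, for large $L_0$,
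$$2h_*\le\phi\lambda_*/4.\tag{P.12}$$

Set $h_v=0$ for the first and last edges, which carry no coordinate of $\omega$, and $h_v=(n\lambda_v)^{-1/2}$ for the others. Define
$$q_\omega=\max_v\{\ell_v+(2\omega_v-1)h_v\}.$$
This curve is convex, has slopes in $[a,b]$, and is within $h_*$ of $\pi$.

On the middle half of edge $v$, the line $\ell_v$ exceeds every other line by at least $\phi\lambda_*/4$. By (P.12), $q_\omega=\ell_v+(2\omega_v-1)h_v$ there. Let $X_v$ be the set of lattice points on that middle half, and let $d_v=h_v$. Then $|X_v|\ge\lambda_v/(4s_v)$.

At horizontal distance more than $\lambda_*/4$ from an interior edge $v$, an adjacent line exceeds $\ell_v$ by more than $2h_*$. Changing $\omega_v$ therefore alters $q_\omega$ by at most $2h_v$, and only on an interval of length at most $2\lambda_v$. As $m\lambda_v\ge1$, the left side of (P.9) is $O(n\lambda_vh_v^2)=O(1)$.

Each interior edge contributes
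$$d_v|X_v|\gtrsim\frac{(\lambda_v/n)^{1/2}}{s_v}\gtrsim\frac{(nL\Lambda)^{-1/2}}{s_v^{2}}.$$
Every scale, except at most two that contain an extreme edge, thus contributes at least $c\{\Lambda/(nL)\}^{1/2}$. Summing over the scales and applying Lemma 3 gives $R^*\gtrsim\{L/(n\Lambda)\}^{1/2}$. ∎

**Proof of Corollary 1.** Here $V=N^{2/3}$, $L=(\log N)/3$, and
$$\varepsilon_V=\min\{n^{-1/3}N^{-2/9},(N/n)^{1/2}\}.$$
The second entry attains the minimum exactly when $N\le n^{3/13}$. If $N\le n^{3/10}$, then $N\varepsilon_V\le1$, so the second term of (4.1) is of order $N^{-4/3}\varepsilon_V$. If $N>n^{3/10}$, then both that term and $N^{-4/3}\varepsilon_V$ are $O(n^{-4/5})$, as in the proof of Theorem 3. For $N\le n^{3/13}$, both $N/n$ and $N^{-1}(\log N/n)^{1/2}$ are $O(N^{-5/6}n^{-1/2})$. This gives the display, and the remaining statements follow by comparing its terms. ∎

**Proof of Corollary 2.** In (i), $V=m$, $L=0$, $\varepsilon_m\le\Delta$ and $1/J\le\Delta$. So the second term of (4.1) is at most $2\Delta^2$. In (ii), $V=J$, $L=0$, $\varepsilon_J=(nJ)^{-1/3}$ and $m\varepsilon_J\ge1$. So that term is of order $\varepsilon_J^2$. ∎

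**Proof of Theorem 4.** We use the laws (P.8) and the lattice points $(x_u,x_u+2)$ with $H\le u\le N-H+1$. The placement of such a point is decided by whether
$$Z_u=\sum_jW_{uj}F_n(u+2N|x_j)$$
is at least $\alpha$. This is a weighted sum of independent Bernoulli variables with probabilities bounded away from 0 and 1. Its variance is of order $1/(rH)$ and its kurtosis is bounded. By Hölder's inequality, the positive and negative parts of $Z_u-EZ_u$ have means of order $(rH)^{-1/2}$. By the Paley–Zygmund inequality, each exceeds $c(rH)^{-1/2}$ with probability at least $c$.

First take $q(x)=x+2+d$, with $d$ a small multiple of $(rH)^{-1/2}$. By symmetry of the weights, $EZ_u=\alpha-c_1d$. Each of at least $N/2$ points lies $d$ below the curve and is misplaced with probability at least $c$. The risk is thus at least $c(rH)^{-1/2}/N$. This settles the case $H=1$.

For $H\ge2$, take also $q(x)=x+2-d+(b-1)(x-\xi)^+$, with $\xi=\lfloor N/2\rfloor/N$ and $d$ a small multiple of $H/N$. At least $H/4$ design points lie in $[\xi-H/(4N),\xi]$. For each of them, the indices with $H/2\le j-u\le3H/4$ give $\sum_jW_{uj}(x_j-\xi)^+\gtrsim H/N$, and so $EZ_u\le\alpha$. The corresponding lattice point lies $d$ above the curve and is misplaced with probability at least $c$. The risk is thus at least $c(H/N)^2/N$.

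Finally, $rH=nH/N$, and $\max\{(nH/N)^{-1/2},(H/N)^2\}\ge n^{-2/5}\ge\Delta$. ∎

**Proof of Theorem 5.** The widths $w(x)$ depend only on $q'$, and so not on $t$. Averaged over $t$, the sum over $y$ in (P.5) becomes
$$J\int_{\mathbb R}|z|\exp(-c|z|/\sigma_{w(x)})\,dz\lesssim J\sigma^2_{w(x)}.$$
An interval of $\mathcal I_w$ holds at most $mw$ design points. The average risk is therefore at most a constant times $m^{-1}\sum_u\sigma^2_{w(x_u)}\le n^{-1}\sum_wK_w$, which is $O(\Delta^2)$ by (P.6). ∎
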